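# Prediction-Powered Posteriors and Intervals Without a Prior or a Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-Powered Adaptive Shrinkage (PAS) estimates many means from few labels and many machine learning predictions, but it returns only point estimates. We determine how much of Bayesian inference can be recovered in the same assumption-lean setting. Each of $m$ problems has $n$ bounded labels and arbitrary covariates, and both the prior and the likelihood are unrestricted. As $m\to\infty$, our estimator recovers the true posterior of each mean with Wasserstein error $O((\log n)^{3/2}/n)$, on average over any dyadic range of $n$. This is nearly the square of the sampling error, and order $1/n$ is unavoidable even for coin flips. At a single prescribed $n$, the posterior given $n-k$ labels can be learned with minimax error of exact order $1/\sqrt{n(k+1)}$. We also construct intervals with finite-sample, distribution-free average coverage. Their limiting length exceeds that of the shortest Bayes intervals based on $n-k$ labels by $O(\log(k+2)/\sqrt{n(k+1)})$, and this order is optimal for every $k<n$.

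## 1. Introduction

Prediction-powered inference (Angelopoulos et al., 2023) combines scarce labels with plentiful predictions. Li and Ignatiadis (2025) showed that more can be gained when many means are estimated together. Their PAS estimator learns across problems how far to trust the predictions, and it needs no parametric model. They left open how to construct intervals with average coverage.

Behind that question is a larger one. An oracle who knew the prior and the likelihood would derive intervals, rankings and selection rules from the posterior of each mean. *Can this posterior be learned when neither is known?*

The obstacle is identification. Even infinitely many problems reveal only the joint law of $n$ labeled observations and their unlabeled companions, and many priors share that law. A normal approximation to the sample mean does not resolve this. The oracle may exploit any feature of the data, and its posterior can be much narrower than $n^{-1/2}$. The known general result is that the posterior *mean* can be learned after giving up one label (Johns, 1957; Ignatiadis et al., 2023).

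We make three contributions.

1. **The full posterior is learnable at almost every sample size.** For every prior and likelihood, a multiscale moment estimator has error $O((\log n)^{3/2}/n)$ on average over $n$ (Theorem 5.1). Up to the logarithm, the unrestricted model is then as well identified as the binomial model.

2. **An exact exchange rate holds at each sample size.** If the oracle gives up $k$ labels, the minimax error is of order $1/\sqrt{n(k+1)}$ (Theorem 5.2). The lower bound combines moment matching with secret sharing. Its case $k=0$ shows that averaging over $n$ in the first result is necessary.

3. **Distribution-free intervals can have near-oracle length.** We give intervals with finite-sample average coverage and determine the optimal excess length, including its logarithmic factor (Theorem 5.3). A variant is centered at PAS estimates that use all the labels (Proposition 6.2).

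## 2. Preliminaries and Notation

### 2.1. The Compound Setting

Let $\mathcal X$ be a standard Borel space, and fix $n\ge1$ and $N\ge0$.

**Assumption 2.1 (Sampling).** Problem $j\in[m]$ has an unknown law $P_j$ on $\mathcal X\times[0,1]$, with label mean $\theta_j$. Its data $D_j$ consist of $n$ pairs $(X_{ij},Y_{ij})$ drawn from $P_j$ and $N$ unlabeled covariates drawn from its first marginal. All draws are independent.

**Assumption 2.2 (Prior).** The $P_j$ are independent draws from an arbitrary unknown distribution $G$.

Thus $G$ specifies both the prior and the likelihood. Predictions $f(X)$ are functions of the covariates, so an oracle who knows $G$ makes optimal use of any predictor. Our coverage guarantees need only Assumption 2.1. Some restriction on the tails of the labels is unavoidable for such guarantees (Bahadur and Savage, 1956).

We drop $j$ when discussing a generic problem. We write $\mathbb E_P$ for expectation given $P$, and $\mathbb E$ for expectation that also integrates over $G$. Constants never depend on $N$, $\mathcal X$ or $G$.

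### 2.2. Oracles and Error Criteria

Let $D^{(\ell)}$ consist of the first $\ell$ labeled pairs and all unlabeled covariates. Let $\Pi^{(\ell)}$ be the conditional law of $\theta$ given $D^{(\ell)}$. We evaluate estimated posteriors $\hat\Pi_j$ by

$$
\mathcal W_{n,k}(\hat\Pi,G):=\limsup_{m\to\infty}\frac1m\sum_{j=1}^m\mathbb E\,W_1\big(\hat\Pi_j,\Pi_j^{(n-k)}\big).
$$

Here $W_1(\nu,\nu')$ is the supremum of $\int\phi\,d(\nu-\nu')$ over 1-Lipschitz $\phi$. For any loss that is 1-Lipschitz in $\theta$, acting on $\hat\Pi_j$ in place of the oracle posterior costs at most twice this distance.

Fix $\alpha\in(0,1)$. Possibly randomized intervals $C_1,\dots,C_m$ are **honest** if

$$
\frac1m\sum_{j=1}^m\mathbb P(\theta_j\in C_j)\ge1-\alpha\qquad\text{for every }m\text{ and all fixed }P_1,\dots,P_m.
$$

Their length is $\mathcal L_{n,m}(C,G):=m^{-1}\sum_j\mathbb E|C_j|$, and $\mathcal L_n:=\limsup_m\mathcal L_{n,m}$. The oracle length is

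$$
L^*_\ell(G):=\inf\{\mathbb E|I|:\ \mathbb P(\theta\in I)\ge1-\alpha\},
$$

where $I$ ranges over randomized interval rules based on $D^{(\ell)}$.

Every honest procedure induces such a rule with $\ell=n$: choose $j$ uniformly and treat the other problems as external randomness. Hence $\mathcal L_{n,m}(C,G)\ge L_n^*(G)$.

## 3. Statistical Guiding Principles & Prior Work

Table 1 shows the ideas behind our upper bounds and what each contributes.

| Argument | Target | $W_1$ error |
|---|---|---|
| Use the mean of $k$ held-out labels as a proxy for $\theta$ | $\Pi^{(n-k)}$ | $k^{-1/2}$ |
| Match $k$ moments on $[0,1]$ | $\Pi^{(n-k)}$ | $k^{-1}$ |
| Also use posterior concentration | $\Pi^{(n-k)}$ | $(nk)^{-1/2}$ |
| Combine all scales $k$, averaging over $n$ | $\Pi^{(n)}$ | $(\log n)^{3/2}/n$ |

*Table 1. Orders of the error as $m\to\infty$.*

**Held-out labels.** Predicting one observation from the others goes back to Robbins (1956) and Johns (1957), and it underlies the Aurora method of Ignatiadis et al. (2023). Products of held-out labels give higher moments. Tian et al. (2017) learn a binomial *prior* from its moments with error of order $1/n$. Ahdritz et al. (2025) use several labels per input to learn conditional moments of label probabilities.

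**Localization.** Moments are more informative about a concentrated law, a principle used by Han et al. (2018) and Rigollet and Weed (2019). Here the retained labels confine $\theta$ to a window of width $\sqrt{k/n}$, up to probability exponentially small in $k$. Polynomials of degree $k$ resolve a fraction $1/k$ of that window.

**Combining scales.** Features of width $(nk)^{-1/2}$ require $k$ held-out labels, so they must be read from a posterior that is $k$ labels out of date. For most $n$, those labels move a finely discretized posterior by only about $\sqrt{k/n}$ in total variation. The product of these two quantities is $1/n$ *at every scale*. This observation drives Theorem 5.1. The entropy argument behind "most $n$" comes from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Weighting moment errors by degree appears in Musco et al. (2025).

**Empirical Bayes intervals.** Armstrong et al. (2022) bound miscoverage through moments of the bias of a Gaussian shrinkage estimator. We borrow the idea of certifying coverage by moments. Xie (2026) and Kim and Sen (2026) pursue oracle intervals or sets with nonparametric priors and Gaussian noise. Ling et al. (2026) treat prediction-powered means, with asymptotic coverage for Gaussian or approximately Gaussian summaries. Our coverage requires no approximation in either $m$ or $n$, and our oracle is not restricted to summary statistics.

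**Identification under structure.** Some mixtures are determined by finitely many replicates (Vandermeulen and Scott, 2019; Newman, 2026). Chen and Lei (2025) develop risk estimates for binomial data. In a monotone recalibration model, Li and Yang (2026) bound the cost of non-identification for the posterior mean by $2^{-n}$. We impose no such structure.

## 4. Inference from Held-Out Moments

### 4.1. The Within Problem Moment Stage

Hold out the last $k$ labels. From them form $d\le k$ disjoint batches of size $\lfloor k/d\rfloor$, with means $\bar Y_{[1]},\dots,\bar Y_{[d]}$. Take a scale $R>0$, a pilot estimate $c\in[0,1]$ and a polynomial $p(x)=\sum_{r\le d}p_rx^r$. Both $c$ and $p$ may depend on $D^{(n-k)}$. By independence,

$$
U:=\sum_{r=0}^dp_r\prod_{b=1}^r\frac{\bar Y_{[b]}-c}{R}
\quad\text{satisfies}\quad
\mathbb E_P\big[U\mid D^{(n-k)}\big]=p\Big(\frac{\theta-c}{R}\Big).\tag{1}
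$$

In particular, for $r\le k$,

$$
\mathbb E\big[Y_{n-k+1}\cdots Y_{n-k+r}\mid D^{(n-k)}\big]=\int\theta^r\,d\Pi^{(n-k)}.\tag{2}
$$

### 4.2. The Across Problem Posterior Stage

For each problem, estimate the regressions (2) from the other $m-1$ problems. Any universally $L^1$-consistent regression method may be used. One exists because the data space embeds measurably in $[0,1]$ (Stone, 1977). Extend the fitted moments linearly to a functional $\hat M_k$ on polynomials of degree at most $k$, with $\hat M_k(1)=1$.

The **single-scale estimator** is a law on $[0,1]$ whose first $k$ moments are closest to the fitted ones in maximum norm.

For the multiscale estimator, let $n\ge16$ and let $c$ be the mean of the first $\lceil n/2\rceil$ labels. Let $\mathcal K$ be the set of powers of two in $[\log_2n,n/2]$, and let $k_0=\min\mathcal K$. Set

$$
R_k:=4\sqrt{k/n},\qquad a_{k_0}:=8\sqrt{k_0/n},\qquad a_k:=40/\sqrt{nk}\quad(k>k_0).
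$$

For a linear functional $\Lambda$ on polynomials, define

$$
\|\Lambda\|_{(k)}:=\sup\big\{|\Lambda(\psi)|:\ \deg\psi\le k,\ |\psi|\le1\text{ on }[c-R_k,c+R_k]\big\}.
$$

The **multiscale estimator** solves a convex program over laws $\nu$ on $[0,1]$:

$$
\hat\Pi\in\arg\min_\nu\sum_{k\in\mathcal K}a_k\|\nu-\hat M_k\|_{(k)}.\tag{3}
$$

Both estimators minimize a continuous function on a compact set, so they can be chosen measurably.

### 4.3. The Across Problem Calibration Stage

A **certified rule** is an interval $I(D)$ together with a statistic $U(D)$ such that

$$
\mathbb E_PU\le\mathbb P_P(\theta\in I)\qquad\text{for every }P.
$$

For example, Chebyshev's inequality certifies $I_0=\bar Y\pm(2n\alpha)^{-1/2}$ with $U_0=1-\alpha/2$, where $\bar Y$ averages all $n$ labels. We call this rule 0. The next lemma certifies any black-box interval after a small enlargement. Write $F^{+t}$ for the closed $t$-neighborhood of $F$.

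**Lemma 4.1.** *Let $d\ge2$ be even and $w_d:=d^{-1}\log(40d^2/\alpha)$. For each nonempty compact interval $F$ there is an explicit polynomial $p_F$ of degree at most $d$ such that, for all $x\in\mathbb R$,*

$$
\mathbf 1\{x\in F\}-\frac{\alpha}{2d}-3(2x)^d\ \le\ p_F(x)\ \le\ \mathbf 1\{x\in F^{+2w_d}\cap[-1,1]\}.
$$

*The absolute values of its coefficients sum to at most $6^d$.*

Given a base interval $I$ computed from $D^{(n-k)}$, apply (1) to $p_F$ with $F=(I-c)/R$. The resulting $U$ certifies

$$
I^+:=I^{+2w_dR}\cap[c-R,c+R].\tag{4}
$$

The certificate is valid however poor the pilot is.

Now take a list of $M$ certified rules $(I_r,U_r)$ that includes rule 0. Suppose $|I_r|\le B$ and $\sup_P\mathbb E_PU_r^2\le V^2$, with $V\ge1$. Put $\Delta:=2V\sqrt{M/\lfloor m/2\rfloor}$.

**Algorithm 1 (Certified intervals).**

1. If $\Delta>\alpha/2$, use rule 0 for every problem and stop.
2. Pair the problems. Split each pair between two folds by an independent fair coin. An unpaired problem receives rule 0.
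3. On each fold, compute the average certificate $\bar U_r$ and average length $\bar L_r$ of each rule. Find probability weights $\hat\pi$ that minimize $\sum_r\pi_r\bar L_r$ subject to $\sum_r\pi_r\bar U_r\ge1-\alpha+\Delta$.
4. For each problem in the opposite fold, draw $r\sim\hat\pi$ and report $I_r(D_j)$.

Rule 0 makes the linear program in Step 3 feasible.

**Theorem 4.2.** *Algorithm 1 is honest. For every $G$ and all probability weights $\pi$ with $\sum_r\pi_r\mathbb EU_r\ge1-\alpha$,*

$$
\mathcal L_{n,m}(C,G)\le\sum_r\pi_r\mathbb E|I_r|+4B\Delta/\alpha.
$$

To compete with all interval rules, we let the list grow. For each $\ell$, fix a countable algebra that generates the $\sigma$-field of $D^{(\ell)}$. Call a simple function over this algebra *elementary* if its values lie in $\mathbb Q\cap[0,1]$. After rule 0, enumerate all rules (4) with $k=d$ even, rational $R$, and elementary pilot and base endpoints. Intersect all intervals with $[0,1]$, so that $B=1$. Each certificate satisfies $|U|\le(6\max\{1,1/R\})^d$.

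The **universal procedure** runs Algorithm 1 on the longest initial segment with $\Delta\le m^{-1/4}$. It uses rule 0 if there is no such segment.

## 5. Asymptotic Optimality

Our first result concerns the oracle that sees all the data.

**Theorem 5.1 (The full posterior).** *For every $n_0\ge16$ and every $G$, the multiscale estimator satisfies*

$$
\frac1{n_0}\sum_{n=n_0+1}^{2n_0}\mathcal W_{n,0}(\hat\Pi,G)\le C\,\frac{(\log n_0)^{3/2}}{n_0},
$$

*where $C$ is an absolute constant. For any estimator, some $G$ with Bernoulli labels makes the left side at least $1/(5n_0)$.*

By Markov's inequality, for every $G$ the error is at most $(\log n)^2/n$ outside a set of sample sizes of density zero. No smoothness, dimension or identifiability condition is involved. The next theorem describes the worst case at a prescribed sample size.

**Theorem 5.2 (The exchange rate).** *For all $0\le k<n$, with absolute implied constants,*

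$$
\inf_{\hat\Pi}\sup_G\mathcal W_{n,k}(\hat\Pi,G)\asymp\frac1{\sqrt{n(k+1)}}.
$$

*For $k\ge2$, the single-scale estimator attains this order.*

To learn the posterior within a fraction $\epsilon\gg n^{-1/2}$ of the sampling error, it is therefore necessary and sufficient to give up order $\epsilon^{-2}$ labels. This number does not grow with $n$.

For intervals we also have a bound that improves with the quality of the predictions. Define

$$
\rho_d(G):=\inf_c\big(\mathbb E|\theta-c(D^{(n-d)})|^d\big)^{1/d}.
$$

**Theorem 5.3 (Optimal honest intervals).**

*(a) The universal procedure is honest. For every $G$ and every even $d$ with $2\le d\le n$,*

$$
\mathcal L_n(C,G)\le L^*_{n-d}(G)+50\,\alpha^{-1/d}\,w_d\,\rho_d(G).
$$

*(b) For all $0\le k<n$, with implied constants depending only on $\alpha$,*

$$
\inf_{C\ \mathrm{honest}}\ \sup_G\big\{\mathcal L_n(C,G)-L^*_{n-k}(G)\big\}\asymp\frac{\log(k+2)}{\sqrt{n(k+1)}}.
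$$

*The universal procedure attains the upper bound for all $k$ at once. The lower bound also holds at every finite $m$.*

Suppose, for example, that the error of the unlabeled prediction mean is sub-Gaussian at scale $\beta$. The excess in (a) is then $O_\alpha(\beta\log d/\sqrt d)$, however small $\beta$ is. Coverage does not depend on this supposition.

Averaging over $n$ again allows a comparison with the oracle that sees every label.

**Corollary 5.4.** *For every $G$ and $n_0\ge16$, the universal procedure satisfies*

$$
0\le\frac1{n_0}\sum_{n=n_0+1}^{2n_0}\big\{\mathcal L_n(C,G)-L_n^*(G)\big\}\le C_\alpha\frac{(\log n_0)^{2/3}}{n_0^{5/6}}.
$$

## 6. Finitely Many Problems and Intervals Centered at PAS

The limits in Section 5 are pointwise in $G$. Against a fixed collection of black-box rules, we also obtain a uniform bound at finite $m$.

**Proposition 6.1.** *Let $2\le d\le k\le n/2$, with $d$ even. Take $M_0$ interval rules based on $D^{(n-k)}$, and suppose $m\ge M_0(144n/k)^d$. There are honest intervals such that, for every $G$ and every mixture of these rules with coverage at least $1-\alpha$ and mean length $L$,*

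$$
\mathcal L_{n,m}(C,G)\le L+C_\alpha\frac{\log d}{\sqrt{nd}}.
$$

For linear estimators, no labels need to be held out. Let $f$ take values in $[0,1]$, let $N\ge1$, and write $\bar Z^f$ and $\tilde Z^f$ for the labeled and unlabeled prediction means. The PAS family with weights shared across problems is

$$
\hat\theta_{\lambda,\omega}:=\omega\{\bar Y+\lambda(\tilde Z^f-\bar Z^f)\}+(1-\omega)\tilde Z^f,\qquad\lambda,\omega\in[0,1].
$$

**Proposition 6.2.** *Let $n\ge2$, and let $t_{\lambda,\omega}(G)$ be the $(1-\alpha)$-quantile of $|\hat\theta_{\lambda,\omega}-\theta|$. There are honest intervals, each centered at a member of this family, such that for every $G$,*

$$
\mathcal L_n(C,G)\le2\inf_{\lambda,\omega}t_{\lambda,\omega}(G)+C_\alpha\frac{\log n}{n}.
$$

## 7. Conclusion

With bounded labels, the assumption-lean model of PAS supports posterior inference as well as point estimation. At almost every sample size, the posterior can be learned far more accurately than the sampling error. At every sample size, giving up labels buys accuracy at a rate that we have determined up to constants, for both posteriors and honest intervals.

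We have not closed the logarithmic gap in Theorem 5.1, and we do not claim that the exponent $5/6$ in Corollary 5.4 is sharp. Our constants are conservative, and we have not evaluated the procedures numerically.

---

## Appendix A. Standard Tools

We use four classical facts from approximation theory (DeVore and Lorentz, 1993). In the first three, $q$ has degree at most $d$ and $|q|\le1$ on $[-1,1]$.

- **(A1), Chebyshev.** $|q(x)|\le(2|x|)^d$ for $|x|\ge1$.
- **(A2), Markov.** $|q'|\le d^2$ on $[-1,1]$.
- **(A3), Bernstein.** $|q|\le(1+\sqrt2)^d$ on the complex unit circle. Each coefficient of $q$ therefore obeys the same bound.
- **(A4), Jackson.** A 1-Lipschitz function on an interval of half-length $R$ is uniformly within $2R/d$ of a polynomial of degree at most $d$.

Let $c$ average $\ell\ge n/2$ labels, and let $d$ be even. Integrating Hoeffding's tail bound $2e^{-2\ell t^2}$ gives

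$$
\mathbb E_P(c-\theta)^d\le2\,(d/2)!\,(2\ell)^{-d/2}\le(d/n)^{d/2}.\tag{A5}
$$

## Appendix B. Proofs of the Upper Bounds and of Theorem 5.1

### B.1. Proof of Lemma 4.1

Write $w=w_d$ and $\epsilon=\alpha/(4d)$. We first construct an angle $\Psi\in[-\pi,\pi]$ with $\mathbb P(|\Psi|>w)\le\epsilon$, whose density is an even trigonometric polynomial of degree at most $d$.

If $w\ge\pi$, take $\Psi$ uniform. Otherwise take its density proportional to the squared Dolph–Chebyshev window

$$
\chi(\psi)=T_d\big(\cos(\psi/2)/\cos(w/2)\big)^2,
$$

where $T_d$ is the Chebyshev polynomial. We have $\chi\le1$ for $w\le|\psi|\le\pi$. Since $\sec(w/2)\ge\cosh(w/2)$, we also have $\chi(0)\ge e^{dw}/4$. Every Fourier coefficient of a nonnegative function is bounded by its mean, so the mean of $\chi$ is at least $\chi(0)/(2d+1)$. Thus

$$
\mathbb P(|\Psi|>w)\le4(2d+1)e^{-dw}\le\epsilon.
$$

Define $q(\cos\varphi):=\mathbb P(\cos(\varphi-\Psi)\in F^{+w})$. The right side is an even trigonometric polynomial of degree at most $d$, so $q$ is an algebraic polynomial of degree at most $d$. It depends continuously on the endpoints of $F$.

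Cosine is 1-Lipschitz. On $[-1,1]$ we therefore have $0\le q\le1$, with $q\ge1-\epsilon$ on $F$ and $q\le\epsilon$ outside $F^{+2w}$. Set

$$
p_F(x):=q(x)-\epsilon-(2x)^d.
$$

Both claimed inequalities hold on $[-1,1]$. For $|x|>1$, (A1) gives $-\epsilon-2(2x)^d\le p_F(x)\le0$, which implies them there too. By (A3), the coefficient sum is at most $(d+1)(1+\sqrt2)^d+1+2^d\le6^d$. ∎

### B.2. Proof of Theorem 4.2

Both claims are immediate if $\Delta>\alpha/2$. Otherwise let $m'=\lfloor m/2\rfloor$. Let $a_i$ and $b_i$ be the members of pair $i$ in the first and second folds.

**Coverage.** Fix $P_1,\dots,P_m$, and define

$$
E_r:=\frac1{m'}\sum_{i=1}^{m'}\big\{U_r(D_{a_i})-\mathbb E_{P_{b_i}}U_r\big\}.
$$

The summands are independent. They have mean zero because the coins are fair, and their second moments are at most $4V^2$. Hence

$$
\mathbb E\max_r|E_r|\le\Big(\sum_r\mathbb EE_r^2\Big)^{1/2}\le\Delta.
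$$

Given the coins and the data of the first fold, average coverage on the second fold is at least

$$
\sum_r\hat\pi_r(\bar U_r-E_r)\ge1-\alpha+\Delta-\max_r|E_r|.
$$

The expectation of the right side is at least $1-\alpha$. The other fold is symmetric, and rule 0 handles an unpaired problem.

**Length.** Under $G$, put $\xi:=|\sum_r\pi_r(\bar U_r-\mathbb EU_r)|$, so that $\mathbb E\xi\le\Delta/2$. Mix $\pi$ with rule 0, giving the latter weight $u:=\min\{1,2(\Delta+\xi)/\alpha\}$. This mixture is feasible. That is clear if $u=1$, and otherwise its average certificate is at least $1-\alpha-\xi+u\alpha/2=1-\alpha+\Delta$.

The optimal value of the linear program therefore has expectation at most $\sum_r\pi_r\mathbb E|I_r|+3B\Delta/\alpha$. Passing from empirical to population lengths costs at most

$$
\mathbb E\max_r\big|\bar L_r-\mathbb E|I_r|\big|\le B\sqrt{M/m'}\le B\Delta/2.
$$

An unpaired problem costs at most $B/m\le B\Delta/2$. ∎

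### B.3. Proof of Theorem 5.1

**Step 1: A multiscale inequality.** Let $\phi$ be 1-Lipschitz on $\mathbb R$ with $\phi(c)=0$. For $k\in\mathcal K$, (A4) gives a polynomial $q_k$ of degree at most $k$ with

$$
|\phi-q_k|\le16/\sqrt{nk}\quad\text{on }[c-2R_k,c+2R_k].
$$

Set $\psi_{k_0}=q_{k_0}$, and $\psi_k=q_k-q_{k/2}$ for $k>k_0$. Since $k_0\ge4$ and $R_k\le2R_{k/2}$, we have $|\psi_k|\le a_k$ on $[c-R_k,c+R_k]$.

The largest $k\in\mathcal K$ exceeds $n/4$, so $\sum_k\psi_k$ is within $32/n$ of $\phi$ throughout $[0,1]$. For any two laws on $[0,1]$, it follows that

$$
W_1(\nu,\nu')\le\sum_{k\in\mathcal K}a_k\|\nu-\nu'\|_{(k)}+64/n.
$$

Apply this to $\hat\Pi$ and $\Pi^{(n)}$. The triangle inequality and the definition (3) bound the sum by $2\sum_ka_k\|\Pi^{(n)}-\hat M_k\|_{(k)}$.

For fixed $n$, the polynomials that define these norms have bounded coefficients, uniformly in $c\in[0,1]$. Consistency of the regressions thus gives

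$$
\mathcal W_{n,0}\le2\sum_{k\in\mathcal K}a_k\,\mathbb E\|\Pi^{(n)}-\Pi^{(n-k)}\|_{(k)}+64/n.\tag{5}
$$

**Step 2: The effect of $k$ labels.** Round $\theta$ down to a multiple $\theta'$ of $(2n_0)^{-3}$. Let $H_\ell$ be the conditional entropy of $\theta'$ given $D^{(\ell)}$. This sequence is nonincreasing and lies in $[0,\log(8n_0^3+1)]$.

Take $\psi$ from the definition of $\|\cdot\|_{(k)}$. Let $\tilde\psi$ be its composition with the projection onto $[c-R_k,c+R_k]$. Then $|\tilde\psi|\le1$, and by (A2) its Lipschitz constant is at most $k^2/R_k\le n^2$. Together with (A1), this gives

$$
|\psi(\theta)-\tilde\psi(\theta')|\le2\big(2(\theta-c)/R_k\big)^k+1/n.
$$

The right side does not depend on $\psi$. By (A5), its expectation is at most $2\cdot2^{-k}+1/n\le3/n$. Since $c$ is a function of $D^{(n-k)}$, this bound applies to its expected integral under either posterior.

The expected Kullback–Leibler divergence of the posterior of $\theta'$ given $D^{(n)}$ from that given $D^{(n-k)}$ equals $H_{n-k}-H_n$. Pinsker's and Jensen's inequalities now yield

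$$
\mathbb E\|\Pi^{(n)}-\Pi^{(n-k)}\|_{(k)}\le\sqrt{2(H_{n-k}-H_n)}+6/n.\tag{6}
$$

**Step 3: Averaging over $n$.** For fixed $k\le n_0$, telescoping gives $\sum_{n=n_0+1}^{2n_0}(H_{n-k}-H_n)\le k\log(8n_0^3+1)$. The average of the square root in (6) is therefore $O(\sqrt{k\log n_0/n_0})$.

There are $O(\log n_0)$ scales with weight at most $40/\sqrt{n_0k}$. Each contributes $O(\sqrt{\log n_0}/n_0)$ to the average of (5).

The scale $k_0$ takes at most two values as $n$ varies, both $O(\log n_0)$. Each contributes $O(k_0\sqrt{\log n_0}/n_0)$. Finally $\sum_ka_k=O(1)$, so the remaining terms are $O(1/n_0)$. This proves the upper bound.

**Step 4: The converse.** Use constant covariates and Bernoulli labels. Let $Q=2n_0+1$, and give the mean $i/Q$ mass $2^{1-Q}\binom Qi$. Restricting to even $i$ gives one prior, and restricting to odd $i$ gives another.

Their first $2n_0$ moments agree, so the data laws agree for all $n\le2n_0$. Their posteriors are always at $W_1$-distance at least $1/Q$. By the triangle inequality, any estimator has average error at least $1/(2Q)\ge1/(5n_0)$ under one of them. ∎

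### B.4. Upper Bound in Theorem 5.2

For $k\le1$, a point mass at the mean of the retained labels has error $O(n^{-1/2})$. For $k\ge2$, let $d=2\lfloor k/2\rfloor$ and define $\rho(\nu):=\min_c(\int(\theta-c)^d\,d\nu)^{1/d}$. We claim that laws with the same first $d$ moments satisfy

$$
W_1(\nu,\nu')\le32\rho(\nu)/d.\tag{7}
$$

If $\rho(\nu)=0$, both laws are the same point mass. Otherwise rescale by $x=(\theta-c)/(4\rho(\nu))$, using the minimizing $c$. Then $(2x)^d$ has mean $2^{-d}$ under both laws.

For 1-Lipschitz $\phi$ with $\phi(0)=0$, (A4) and (A1) give a polynomial $q$ of degree at most $d$ with $|\phi-q|\le2/d+3(2x)^d$ on $\mathbb R$. The integrals of $q$ agree, so those of $\phi$ differ by at most $2(2/d+3\cdot2^{-d})\le8/d$. Undoing the rescaling proves (7).

Both sides of (7) are continuous on the compact space of pairs of laws on $[0,1]$. Hence (7) holds up to an error that vanishes uniformly as the moment differences tend to zero. Consistency of the regressions gives $\mathcal W_{n,k}\le32\,\mathbb E\rho(\Pi^{(n-k)})/d$.

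It remains to note that $\mathbb E\rho(\Pi^{(n-k)})\le\sqrt{k/n}$. For $k\le n/2$ this follows from Jensen's inequality and (A5). For $k>n/2$, take $c=1/2$. ∎

### B.5. Upper Bounds in Theorem 5.3, and Corollary 5.4

**Lemma B.1.** *Let $R\ge10\alpha^{-1/d}(\mathbb E(\theta-c)^d)^{1/d}$. Suppose a mixture of base rules has coverage at least $1-\alpha-\alpha/(4d)$ and mean length $L$. Mix it, with weight $1/d$, with a base rule that always covers. The corresponding mixture of certified rules (4) has $\mathbb EU\ge1-\alpha$ and mean length at most $L+5w_dR$.*

*Proof.* With $x=(\theta-c)/R$, we have $3\,\mathbb E(2x)^d\le3\alpha5^{-d}\le\alpha/(4d)$. By Lemma 4.1, each expected certificate is at least the coverage of its base rule minus $3\alpha/(4d)$. The new base mixture has coverage at least

$$
\Big(1-\frac1d\Big)\Big(1-\alpha-\frac\alpha{4d}\Big)+\frac1d\ge1-\alpha+\frac{3\alpha}{4d}.
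$$

This proves the first claim. Since $|I^+|\le\min\{|I|+4w_dR,\,2R\}$, the mean length is at most $L+4w_dR+2R/d\le L+5w_dR$. ∎

**Part (a).** Honesty follows from Theorem 4.2. Take a rule that nearly attains $L^*_{n-d}(G)$. We may assume that its intervals are nonempty, closed and contained in $[0,1]$. By Carathéodory's theorem, a mixture of at most three deterministic rules has the same coverage and mean length.

Under any data law, elementary functions are dense in $L^p$ among $[0,1]$-valued functions, for $p<\infty$. Approximate the endpoints within $\eta^2$ in $L^1$, and widen each interval by a rational $\eta$ on both sides. This loses at most $2\eta$ in coverage and adds $O(\eta)$ to the mean length.

Also choose an elementary pilot that nearly attains $\rho_d(G)$, and a rational $R$ just above the threshold in Lemma B.1. For small $\eta$ the lemma applies, with $[0,1]$ as the rule that always covers. The finitely many rules involved eventually belong to the list, and $\Delta\to0$. Theorem 4.2 now gives (a).

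**Part (b), upper bound.** For $k\le1$, apply Theorem 4.2 with all weight on rule 0. For $k\ge2$, take $d=2\lfloor k/2\rfloor$. Then $L^*_{n-d}\le L^*_{n-k}$, and $\rho_d\le\sqrt{d/n}$ by the argument at the end of B.4. Part (a) gives the claim.

**Corollary 5.4.** Nonnegativity was shown in Section 2.2. The sequence $L^*_\ell$ is nonincreasing, and Chebyshev's inequality gives $L^*_\ell\le(\alpha\ell)^{-1/2}$. For $k\le n_0/2$, telescoping bounds the average of $L^*_{n-k}-L^*_n$ by $C_\alpha kn_0^{-3/2}$. Add the upper bound in (b), and choose $k\asymp(n_0\log n_0)^{2/3}$ with $k\le n_0/2$. ∎

### B.6. Proofs of Propositions 6.1 and 6.2

**Proposition 6.1.** Let $c$ average the retained labels, and let $R=10\alpha^{-1/d}\sqrt{d/n}$. Run Algorithm 1 on rule 0 and on the certified versions of the given rules and of $[0,1]$. By (A5), Lemma B.1 applies.

Each batch mean has variance at most $d/(2k)$. For $r\le d$, Minkowski's inequality and (A5) with exponent $2d$ give

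$$
\mathbb E_P\prod_{b=1}^r\Big(\frac{\bar Y_{[b]}-c}R\Big)^2
\le\mathbb E_P\Big(\frac{(\theta-c)^2+d/(2k)}{R^2}\Big)^r
\le\Big(\frac{2d/n+d/(2k)}{R^2}\Big)^r\le\Big(\frac nk\Big)^r.
$$

We may therefore take $V=(36n/k)^{d/2}$, which gives $\Delta=O(2^{-d})$. Also $B=O_\alpha(\sqrt{d/n})$. Theorem 4.2 completes the proof. ∎

**Proposition 6.2.** The estimator $\hat\theta_{\lambda,\omega}$ is a sum of terms that each involve at most one labeled pair. Expand $(\hat\theta_{\lambda,\omega}-\theta)^r$ for $r\le n$. A monomial containing $\theta^s$ involves at most $r-s$ labeled pairs. Replace $\theta^s$ by a product of $s$ distinct labels that the monomial does not use. This preserves its expectation under every $P$.

Thus $\mathbb E_P\,p(\hat\theta_{\lambda,\omega}-\theta)$ has a bounded unbiased estimate for every fixed polynomial $p$ of degree at most $n$.

Take $d=2\lfloor n/2\rfloor$, $c=\hat\theta_{\lambda,\omega}$ and $R=20\alpha^{-1/d}$. For the base interval $c\pm t$, the polynomial $p_F$ is nonrandom, so these estimates certify the centered interval (4). Since $|c-\theta|\le2$, the proof of Lemma B.1 applies with $c\pm2$ as the rule that always covers.

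Enumerate rational $(\lambda,\omega,t)$ and grow the list as in the universal procedure. Rule 0 is centered at $\hat\theta_{0,1}$. Rational parameters suffice because $\hat\theta_{\lambda,\omega}$ is uniformly Lipschitz in $(\lambda,\omega)$. Theorem 4.2 gives the result. ∎

## Appendix C. Lower Bounds in Theorems 5.2 and 5.3

We construct two priors with exactly the same data law. Under either prior, the first $\ell=n-k$ labels reveal a sign that is informative about $\theta$, but the sign has opposite meanings under the two. The encoding uses standard parity secret sharing (Benaloh and Leichter, 1988). Links between secret sharing and polynomial approximation appear in Bogdanov et al. (2016).

All covariates are constant. For a sufficiently large integer $K_0=K_0(\alpha)$, set

$$
K:=\max\{k,K_0\},\qquad J:=\Big\lfloor\frac{\log K}{100}\Big\rfloor,\qquad h:=\frac1{3200\sqrt{K\max\{n,K\}}}.
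$$

Then $h\asymp_\alpha1/\sqrt{n(k+1)}$ and $J\asymp_\alpha\log(k+2)$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $n$ and $k$.

### Step 1: A signed measure with vanishing moments

Define

$$
A:=\{0,\dots,4J-1\},\qquad v_*:=40J,\qquad O:=\{800i:\ i\in\mathbb Z,\ J<|i|\le K\}.
$$

Let $\Lambda_v$ be the Lagrange basis polynomials for the nodes $A\cup O$. Put $\mu_{v_*}=1$, and $\mu_v=-\Lambda_v(v_*)$ for $v\in A\cup O$. There are more than $k$ interpolation nodes, so

$$
\sum_v\mu_v\,p(v)=0\qquad\text{whenever }\deg p\le k.\tag{8}
$$

We claim that

$$
\sum_{v\in A}|\mu_v|\le e^{16J},\qquad\sum_{J<|i|\le K}|\mu_{800i}|\,e^{i^2/(2K)}\le4J\,10^{-3J}.\tag{9}
$$

For $v\in A$, each pair of nodes $\pm y\in O$ contributes a factor $(y^2-v_*^2)/(y^2-v^2)\in(0,1)$ to $\Lambda_v(v_*)$. Hence

$$
|\mu_v|\le\frac{(40J)^{4J-1}}{v!\,(4J-1-v)!}.
$$

Summing over $A$ gives at most $(80J)^{4J-1}/(4J-1)!\le(20e)^{4J}\le e^{16J}$.

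For $v=800i$, the factors from $A$ contribute at most $(J/(10|i|))^{4J}$. The factors from $O$ contribute

$$
\prod_{\substack{J<|j|\le K\\ j\ne i}}\frac{|J/20-j|}{|i-j|}
\le\frac{2(K!/J!)^2}{|i|}\cdot\frac{|i|^{2J+1}}{(K+i)!\,(K-i)!}
\le2e^{-i^2/(2K)}\Big(\frac{e|i|}J\Big)^{2J}.
$$

The last step uses $J!\ge(J/e)^J$ and

$$
\frac{K!^2}{(K+i)!\,(K-i)!}=\prod_{j=1}^{|i|}\Big(1-\frac{2j-1}{K+j}\Big)\le e^{-i^2/(2K)}.
$$

Thus $|\mu_{800i}|e^{i^2/(2K)}\le2\cdot10^{-3J}(J/i)^2$. Summing over $|i|>J$ proves (9).

### Step 2: Dividing out the likelihood

Let $\theta_v:=1/2+hv$, which lies in $[1/4,3/4]$. For $t\in\{0,\dots,\ell\}$, define

$$
g(t):=\mathbf 1\{|t-\ell/2|\le\sqrt{Jn}\},\qquad g_v(t):=\frac{g(t)}{(2\theta_v)^t(2-2\theta_v)^{\ell-t}}.
$$

Write $x=2hv$, so that $|x|\le1/2$. On the support of $g$,

$$
|\log g_v(t)|=\Big|\frac\ell2\log(1-x^2)+\Big(t-\frac\ell2\Big)\log\frac{1+x}{1-x}\Big|\le nx^2+3|x|\sqrt{Jn}.
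$$

Call $A\cup\{v_*\}$ the *core*. For core $v$ we have $\sqrt n|x|\le J/\sqrt K$, so $g_v=(1+o(1))g$ uniformly. For $v=800i$, the displayed bound is at most $2nx^2+9J/4\le i^2/(2K)+9J/4$.

Set $\pi_v:=|\mu_v|\max_tg_v(t)$ and $Z:=\sum_v\pi_v$. From (9) and $\sum_v\mu_v=0$ we obtain

$$
\pi_{v_*}=1+o(1),\quad\sum_A\pi_v\ge1-o(1),\quad\sum_O\pi_v=o(1),\quad Z=O(K^{0.16}),\quad\sum_{\mu_v>0}\frac{\pi_v}Z=\frac12+o(1).\tag{10}
$$

Next we represent $g_v$ through step functions. For $0\le\tau\le\ell$, let $\sigma_\tau(t)=1$ if $t\ge\tau$ and $\sigma_\tau(t)=-1$ otherwise. Every function $u$ on $\{0,\dots,\ell\}$ equals $\sum_\tau\beta_\tau(u)\sigma_\tau$, where

$$
\beta_0(u)=\frac{u(0)+u(\ell)}2,\qquad\beta_\tau(u)=\frac{u(\tau)-u(\tau-1)}2\quad(\tau\ge1).
$$

Each $g_v$ is nonnegative, monotone on an interval and zero elsewhere. Hence $\sum_\tau|\beta_\tau(g_v)|=\max_tg_v(t)$.

Draw $(v,\tau)$ with probability $|\mu_v\beta_\tau(g_v)|/Z$. In model $\pm$, set $\sigma:=\pm\operatorname{sign}(\mu_v\beta_\tau(g_v))\,\sigma_\tau$. For each node $v'$ and each $t$,

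$$
\mathbb E^\pm\big[\mathbf 1\{v=v'\}\,\sigma(t)\big]=\pm\mu_{v'}g_{v'}(t)/Z.\tag{11}
$$

### Step 3: Encoding the sign in the labels

A *tag* is an element $u=(b,a)$ of $\{0,1\}\times[n^2K]$. For each set $S$ of $\ell$ distinct tags, let $t(S)$ count its tags with $b=1$. Independently for each $S$, draw signs $(r_{S,u})_{u\in S}$ uniformly subject to

$$
\prod_{u\in S}r_{S,u}=\sigma(t(S)).
$$

The *record* of $u$ consists of $u$ and all its signs $(r_{S,u})_{S\ni u}$. There are finitely many possible records, so we may fix an injection $\iota$ from them into $(0,h/10)$.

Given all these variables, let $P$ be the following law of a label. Draw $b\sim\mathrm{Bernoulli}(\theta_v)$ and an independent uniform $a$, and output

$$
Y=\big|b-\iota(\text{record of }(b,a))\big|\in(0,1).
$$

A label determines its record, and the mean of $P$ is within $h/10$ of $\theta_v$. This defines two priors $G_1^+$ and $G_1^-$.

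**The two data laws coincide.** Condition on the bits $b_1,\dots,b_n$, and let $s$ be their sum. If $S$ contains an unobserved tag, its observed signs are independent and uniform. If all tags of $S$ are observed, then $t(S)$ lies in

$$
W:=\{t:\ 0\le t\le\ell,\ s-k\le t\le s\}.
$$

So for any event $E$ about the data, its conditional probability $\phi(\sigma)$ given $(v,\sigma)$ and the bits does not depend on $v$. It depends on $\sigma$ only through $\sigma|_W$.

Up to sign, the possible restrictions $\sigma|_W$ form a basis of $\mathbb R^W$. There are therefore numbers $\gamma_t$ with $\phi(\sigma)-\phi(-\sigma)=\sum_{t\in W}\gamma_t\sigma(t)$. By (11), the joint probability of these bits and $E$ differs between the two priors by

$$
\frac1Z\sum_{t\in W}\gamma_t\sum_v\mu_vg_v(t)\,\theta_v^s(1-\theta_v)^{n-s}
=\frac1{2^\ell Z}\sum_{t\in W}\gamma_t\,g(t)\sum_v\mu_v\,\theta_v^{s-t}(1-\theta_v)^{k-(s-t)}.
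$$

Since $0\le s-t\le k$, every inner sum vanishes by (8).

**The oracle can read the sign.** The first $\ell$ tags are distinct with probability at least $1-1/K$. They then reveal $\hat\sigma:=\sigma(b_1+\dots+b_\ell)$. Otherwise set $\hat\sigma=0$.

For core $v$, Chebyshev's inequality puts $b_1+\dots+b_\ell$ in the support of $g$ with probability $1-O(1/J)$. Given $v$, the bits are independent of $\sigma$. Thus (11) implies, uniformly over the core,

$$
\mathbb P^\pm\big(\hat\sigma=\pm\operatorname{sign}\mu_v\mid v\big)=1-o(1).\tag{12}
$$

### Step 4: The lower bound for posteriors

In this step $K_0$ can be an absolute constant. The points $\theta_v$ are at least $h$ apart. So there is a 1-Lipschitz function $\phi$, bounded by $0.4h$, that equals $0.4h\operatorname{sign}\mu_v$ within distance $h/10$ of each $\theta_v$.

Let $\Pi^\pm$ be the posteriors given $D^{(\ell)}$ under $G_1^\pm$. By (10), (12) and equality of the data laws,

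$$
\mathbb E\,W_1(\Pi^+,\Pi^-)\ge\mathbb E^+[\hat\sigma\phi(\theta)]-\mathbb E^-[\hat\sigma\phi(\theta)]=(0.8-o(1))h.
$$

By the triangle inequality, every estimator has error at least $h/3$ under one of the two priors. This completes the proof of Theorem 5.2. ∎

### Step 5: The lower bound for intervals

**The oracle's length.** Under $G_1^+$, report $[\theta_0,\theta_{4J}]$ if $\hat\sigma=-1$ and $[\theta_0,\theta_{v_*}]$ otherwise. Widen either interval by $h/10$ on each side.

This rule misses only if $v\in O$, or if $v=v_*$ and $\hat\sigma=-1$. By (10) and (12), its coverage is $\gamma=1-o(1/Z)$ and its mean length is $(22+o(1))Jh$.

Let $G_0$ be the prior with ordinary Bernoulli labels and a mean uniform on $[0,1]$. Put $\kappa:=(1-\alpha)/\gamma$, which lies in $[1-\alpha,1)$ for large $K$. Define

$$
G^\pm:=\kappa G_1^\pm+(1-\kappa)G_0,\qquad\bar G:=\tfrac12(G^++G^-).
$$

These three priors have the same data law. One label reveals whether a problem came from $G_0$, and in that case the oracle reports a single point. Its coverage under $G^+$ is at least $\kappa\gamma=1-\alpha$. Therefore

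$$
L^*_\ell(G^+)\le(22+o(1))\,\kappa Jh.\tag{13}
$$

**An honest procedure's length.** Fix any $m$. As in Section 2.2, an honest procedure induces a randomized rule $I$ with coverage at least $1-\alpha$ under $\bar G$. Its mean length is $L:=\mathcal L_{n,m}(C,G^+)$, because the data laws agree. We show that

$$
L\ge(36-o(1))\,\kappa Jh.\tag{14}
$$

We may assume $L\le36Jh$.

First, such short intervals obtain almost no coverage from $G_0$. Under $G_0$, let $\Gamma$ be the maximum of the posterior density given all $n$ labels. The number of successes is uniform on $\{0,\dots,n\}$, so Stirling's bounds give

$$
\mathbb E_{G_0}\Gamma=\sum_{s=0}^n\binom ns\Big(\frac sn\Big)^s\Big(1-\frac sn\Big)^{n-s}\le2+\sum_{s=1}^{n-1}\sqrt{\frac n{2\pi s(n-s)}}\le4\sqrt n.
$$

Posterior coverage is at most $\min\{1,\Gamma|I|\}\le\sqrt{\Gamma|I|}$. By Cauchy–Schwarz and (10), the contribution of $G_0$ to overall coverage is at most

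$$
2(\sqrt n\,L)^{1/2}=O(J^{1/2}K^{-1/4})=o(1/Z).
$$

Consequently, under $\bar G_1:=(G_1^++G_1^-)/2$, the rule has coverage at least $\gamma-o(1/Z)=1-o(1/Z)$. By (10), its conditional miscoverage is $o(1)$ given $v=v_*$, and also given $v\in A$.

Second, under $\bar G_1$ the data can barely distinguish the core nodes. Given $v$, the function $\sigma$ is $\sigma_\tau$ times a fair sign, where $\tau$ has probabilities $|\beta_\tau(g_v)|/\max_tg_v(t)$. For core $v$, the function $g_v-g$ is uniformly $o(1)$, monotone on the support of $g$ and zero elsewhere. Hence $\sum_\tau|\beta_\tau(g_v)-\beta_\tau(g)|=o(1)$.

By Pinsker's inequality, the $n$ bits are within total variation $O(\sqrt n\,hv)=o(1)$ of fair bits. Given $\sigma$ and the bits, the law of the data does not involve $v$. The data laws given different core nodes are therefore within $o(1)$ of one another in total variation.

Combining the two facts, given any core node, $I$ meets both

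$$
(-\infty,\ \theta_{4J-1}+h/10]\qquad\text{and}\qquad[\theta_{v_*}-h/10,\ \infty)
$$

with probability $1-o(1)$. On that event $|I|\ge36Jh$. The core has probability $\kappa(1-o(1))$ under $\bar G$, which proves (14).

Subtracting (13) from (14) gives, for every $m$,

$$
\mathcal L_{n,m}(C,G^+)-L^*_{n-k}(G^+)\ge10(1-\alpha)Jh\ge c_\alpha\frac{\log(k+2)}{\sqrt{n(k+1)}}.
$$

This completes the proof of Theorem 5.3. ∎
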